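\documentclass[aps,prx,reprint,nofootinbib,longbibliography]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\F}{\mathbb F_2}
\newcommand{\E}{\mathbb E}
\newcommand{\dL}{d_{\mathrm L}}
\newcommand{\bC}{\mathbf C}
\newcommand{\bB}{\mathbf B}
\newcommand{\bT}{\mathbf T}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]

\begin{document}

\title{Orders and Noise Models Supporting the R\'enyi Hierarchy of Coherent Information}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Vijay, Colmenarez, and Lee showed that the R\'enyi coherent information of a qubit stabilizer code is nondecreasing along integer orders when the noise consists of independent Bernoulli events. We study how far this ordering extends.
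First, we consider qudit codes of any dimension under ferromagnetic Pauli noise, a class that includes qudit depolarizing noise and errors with ferromagnetic Ising correlations. We decide the inequality $I_c^{(\alpha)}\leq I_c^{(\beta)}$ for all real orders $0<\alpha<\beta\leq\infty$ except the pairs $(1,n)$ with integer $n$. Outside those pairs, it holds for all codes and all such noise exactly when $\beta=\infty$ or both orders are integers.
Second, monotonicity in the real order is false even for CSS codes under independent, identically distributed bit flips. It can fail for every pair of orders below one, and for pairs sufficiently close to any given order in $(1,2)$. In the latter range the violation can be extensive.
Third, for a single-qubit Pauli channel with error probability at most $1/2$, applied to every qubit, the integer hierarchy holds for all stabilizer codes if and only if the channel consists of independent events.
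\end{abstract}

\maketitle

\section{Introduction}

The R\'enyi coherent information $I_c^{(\alpha)}$ is a standard diagnostic of decoherence-induced transitions in quantum codes~\cite{Fan2024,LiMong2025}. At integer order it is a free-energy difference in a replicated spin model. Real orders are also of interest, since syndrome resampling weights each syndrome by an arbitrary power of its probability~\cite{CMM2026}.

Vijay, Colmenarez, and Lee proved that
\begin{align}
I_c^{(1)}\leq I_c^{(2)}\leq I_c^{(3)}\leq\cdots\leq I_c^{(\infty)}
\label{eq:integer}
\end{align}
for qubit stabilizer codes whenever the error is a product of independent Bernoulli Pauli events~\cite{VCL2026}. Independently, Yang, Lensky, and Jian ordered the correlation functions of the replicated models at integer orders $n\geq2$. Their results include bunched phase-flip errors and a rotor model~\cite{YLJ2026}.

Both works concern integer orders. Reference~\cite{VCL2026} asks whether the ordering survives at noninteger orders, whether it extends to qudits, and which noise models support it. Its counterexamples use different channels on different qubits, and it also asks whether identical noise on all qubits can violate Eq.~\eqref{eq:integer}.

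We give three results on these questions.
First, we replace independent bits by a ferromagnetic law on any finite abelian group and allow all real orders $0<\alpha<\beta\leq\infty$ (Theorem~\ref{thm:ferro}). In this class, $I_c^{(\alpha)}\leq I_c^{(\beta)}$ always holds if $\beta=\infty$ or if both orders are integers at least two. It fails for some code and noise whenever $\beta$ is finite and either order is not an integer. The integer case develops the correlation-inequality method of Refs.~\cite{VCL2026,YLJ2026}. The converse rests on the complex singularities of $\cosh^\alpha z$. The pairs $(1,n)$ are the only ones we do not decide. For independent bits they are covered by Ref.~\cite{VCL2026}.

Second, we answer the question on noninteger orders in the negative within the original class of independent faults (Theorem~\ref{thm:real}). No subinterval of $(0,2)$ is an interval of monotonicity for all CSS codes under independent bit flips. There are even code families, with $1<\alpha<\beta<2$, that are decodable after resampling with exponent $\alpha$ and undecodable with exponent $\beta$.

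Third, we prove a converse to Eq.~\eqref{eq:integer} for homogeneous single-qubit Pauli noise with error probability at most $1/2$ (Theorem~\ref{thm:converse}). Every such channel outside the independent-event class violates the hierarchy for some stabilizer code.

\section{R\'enyi hierarchy for ferromagnetic noise}
\label{sec:ferro}

We work with nested labels on a group and then specialize to codes. Let $b$ have law $q$ on a finite abelian group $G$, and let $K_T\subseteq K_C$ be subgroups. As in Ref.~\cite{VCL2026}, the fine label, coarse label, and deficit are
\begin{align}
T&:=b+K_T,\qquad C:=b+K_C,\nonumber\\
\Delta_\alpha&:=H_\alpha(T)-H_\alpha(C).
\end{align}
Here $H_\alpha(X):=(1-\alpha)^{-1}\log\sum_x\Pr(X=x)^\alpha$, with the usual limits at $\alpha=1,\infty$, and logarithms are natural. We also write $\Delta_\alpha(X|Y):=H_\alpha(X,Y)-H_\alpha(Y)$. In terms of the probability distribution $Q_\alpha(c)\propto\Pr(C=c)^\alpha$,
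\begin{align}
e^{(1-\alpha)\Delta_\alpha}=\sum_cQ_\alpha(c)\sum_t\Pr(t|c)^\alpha .
\label{eq:escort}
\end{align}

A \emph{ferromagnetic Gibbs law} has the form
\begin{align}
q(b)\propto\exp\Big[\sum_\chi J_\chi\operatorname{Re}\chi(b)\Big],\qquad J_\chi\geq0,
\label{eq:gibbs}
\end{align}
where $\chi$ runs over the characters of the group. Products of such laws, and their restrictions to subgroups, have the same form. We call a law on $G$ \emph{ferromagnetic} if it is a limit of images of ferromagnetic Gibbs laws under homomorphisms from finite abelian groups into $G$.

\begin{theorem}[Orders of the ferromagnetic hierarchy]
\label{thm:ferro}
Let $0<\alpha<\beta\leq\infty$.

(a) If $\beta=\infty$, or if $\alpha$ and $\beta$ are integers with $\alpha\geq2$, then $\Delta_\alpha\geq\Delta_\beta$ for every ferromagnetic law on every finite abelian group and all $K_T\subseteq K_C$.

(b) If $\beta<\infty$ and at least one of $\alpha,\beta$ is not an integer, then $\Delta_\alpha<\Delta_\beta$ for some ferromagnetic Gibbs law on some $\F^M$, with $|K_C/K_T|=2$.
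\end{theorem}

For a code of logical dimension $\dL$, let $R$ be a reference maximally entangled with the logical input and let $Q$ be the noisy output. Then $I_c^{(\alpha)}:=H_\alpha(Q)-H_\alpha(RQ)$. We call Pauli noise ferromagnetic if its law on the group of qudit Pauli operators modulo phase is ferromagnetic.

\begin{corollary}[Qudit stabilizer codes]
\label{cor:ferro}
Every finite qudit stabilizer code under ferromagnetic Pauli noise satisfies
\begin{align}
I_c^{(2)}\leq I_c^{(3)}\leq\cdots,\qquad I_c^{(\alpha)}\leq I_c^{(\infty)}\quad(\alpha>0).
\end{align}
For each pair in Theorem~\ref{thm:ferro}(b), some qubit CSS code under ferromagnetic bit-flip noise has $I_c^{(\alpha)}>I_c^{(\beta)}$.
\end{corollary}

In particular, at every noninteger order $\beta>1$, the R\'enyi coherent information can lie below the von Neumann value in this class.

The entropies are continuous in $q$, and subgroups pull back under homomorphisms. It is therefore enough to prove part (a) for Gibbs laws. We use the following form of Ginibre's inequality~\cite{Ginibre1970}. Its analogue for lattice Gaussians is due to Regev and Stephens-Davidowitz~\cite{RS2017}; see also Ref.~\cite{Price2017} for heat kernels on abelian groups. Appendix~\ref{app:coset} gives a proof.

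\begin{lemma}[Coset inequality]
\label{lem:coset}
Let $q$ be a ferromagnetic Gibbs law on $G$. For subgroups $K\subseteq K'$ and $x\in G$,
\begin{align}
\frac{q(x+K)}{q(x+K')}\leq\frac{q(K)}{q(K')}.
\label{eq:coset}
\end{align}
Moreover, any two subgroups $H,H'$ satisfy
\begin{align}
q(H\cap H')\geq q(H)\,q(H').
\label{eq:subgroups}
\end{align}
\end{lemma}

The first two steps below prove part (a), and the third proves part (b).

\begin{proof}[Step I: infinite order]
Equation~\eqref{eq:coset} with $K'=G$ shows that every subgroup is a most likely one among its cosets. Hence $e^{-\Delta_\infty}=q(K_T)/q(K_C)$. Applied to $K_T\subseteq K_C$, the same inequality gives $\Pr(t|c)\leq e^{-\Delta_\infty}$ for all $t$ and $c$. Thus each conditional law of $T$ has R\'enyi entropy at least $\Delta_\infty$ at every order. Equation~\eqref{eq:escort}, or ordinary averaging when $\alpha=1$, yields $\Delta_\alpha\geq\Delta_\infty$.
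\end{proof}

\begin{proof}[Step II: integer orders]
Fix $n\geq2$. Draw $b_0,\ldots,b_n$ independently from $q$ and condition on all their coarse labels being equal. The resulting law is a ferromagnetic Gibbs law on a subgroup $\Omega\subseteq G^{n+1}$. Each event $E_r:=\{T(b_r)=T(b_0)\}$ is a subgroup. Put
\begin{align}
\pi_j:=\Pr(E_1\cap\cdots\cap E_j\mid\Omega),
\end{align}
so that $\pi_0=1$ and $\pi_n=e^{-n\Delta_{n+1}}$.

For $1\leq j<n$, apply Eq.~\eqref{eq:subgroups} to $E_j$ and $E_{j+1}$ inside $\Omega\cap E_1\cap\cdots\cap E_{j-1}$. By symmetry among the copies, this gives $\pi_{j+1}\pi_{j-1}\geq\pi_j^2$. Hence $\log\pi_j$ is convex in $j$, and
\begin{align}
e^{-\Delta_{n+1}}=\pi_n^{1/n}\geq\pi_{n-1}^{1/(n-1)}.
\end{align}
Now let $\Omega'\supseteq\Omega$ be the subgroup in which only $b_0,\ldots,b_{n-1}$ must have equal coarse labels. In $\Omega'$, the event $E_1\cap\cdots\cap E_{n-1}$ has probability $e^{-(n-1)\Delta_n}$. By Eq.~\eqref{eq:subgroups}, conditioning further on $\Omega$ cannot lower this probability. Therefore $\pi_{n-1}\geq e^{-(n-1)\Delta_n}$, and $\Delta_{n+1}\leq\Delta_n$.
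\end{proof}

The converse uses a lemma that converts a small change in a posterior bias into a reversal of the deficits. Let $A$ be a bit jointly distributed with a finite variable $C$, and define
\begin{align}
m(c)&:=\E[(-1)^A\mid C=c],\nonumber\\
\phi_\gamma&:=\sum_cQ_\gamma(c)\,m(c)^2.
\label{eq:phi}
\end{align}
For $N$ independent copies, write $\bar A:=A_1+\cdots+A_N\in\F$ and $\bC:=(C_1,\ldots,C_N)$.

\begin{lemma}[Parity amplification]
\label{lem:parity}
For each $0<\gamma<\infty$ there are constants $c_\gamma,c'_\gamma>0$, with $c_1=1/2$, such that for all $N$,
\begin{align}
c_\gamma\phi_\gamma^N\leq\log2-\Delta_\gamma(\bar A|\bC)\leq c'_\gamma\phi_\gamma^N.
\end{align}
In particular, $\phi_\alpha>\phi_\beta$ implies $\Delta_\alpha(\bar A|\bC)<\Delta_\beta(\bar A|\bC)$ for large $N$.
\end{lemma}

\begin{proof}
The conditional bias of $\bar A$ is $u=\prod_im(C_i)$. Under $Q_\gamma^{\otimes N}$ it satisfies $\E u^2=\phi_\gamma^N$. For $\gamma\neq1$, Eq.~\eqref{eq:escort} gives
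\begin{align}
\log2-\Delta_\gamma(\bar A|\bC)&=\frac{\log\E g_\gamma(u)}{\gamma-1},\nonumber\\
g_\gamma(u)&:=\frac{(1+u)^\gamma+(1-u)^\gamma}{2}.
\label{eq:g}
\end{align}
The function $[g_\gamma(u)-1]/[(\gamma-1)u^2]$ extends to a positive continuous function on $[-1,1]$. Also, $\E g_\gamma(u)$ lies between $1$ and $2^{\gamma-1}$, and on that interval $(\log y)/(y-1)$ is bounded above and below by positive constants. This proves the claim for $\gamma\neq1$. For $\gamma=1$, the entropy of a bit with bias $u$ falls short of $\log2$ by an amount between $u^2/2$ and $u^2$.
\end{proof}

\begin{proof}[Step III: noninteger orders]
Let $\alpha<\beta$ be finite and not both integers. The function
\begin{align}
f(z):=\cosh^\beta z-\cosh^\alpha z
\end{align}
is analytic in the strip $|\operatorname{Im}z|<\pi/2$. We claim that $f^{(k)}(0)<0$ for some $k\geq1$.

Pringsheim's theorem states that a power series with nonnegative coefficients and finite radius of convergence $R$ is singular at $z=R$~\cite{FS2009}. Since $f$ is analytic along the real axis, nonnegative coefficients would force it to extend to an entire function. Near $z=i\pi/2$, the function $u=\cosh z$ is a local analytic coordinate that vanishes at that point. So $u^\beta-u^\alpha$, defined for small $u>0$, would extend analytically to $u=0$. This requires both exponents to be integers, which proves the claim.

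For this $k$, take Ising spins $s_0,\ldots,s_k,\sigma$ with weight
\begin{align}
\exp\Big[Js_0\sum_{i=1}^ks_i+h\sigma(1+\chi)\Big],\qquad\chi:=\prod_{i=1}^ks_i,
\end{align}
where $J,h>0$. This is a ferromagnetic Gibbs law on $\F^{k+2}$. Let $C=(s_1,\ldots,s_k)$ and $(-1)^A=\sigma$. Then $m=\tanh[h(1+\chi)]$, so
\begin{align}
\phi_\gamma=\tanh^2(2h)\,\frac{1+\E_{Q_\gamma}\chi}{2}.
\end{align}
At $h=0$, summing over $s_0$ gives $Q_\gamma\propto\cosh^\gamma(J\sum_{i=1}^ks_i)$. The uniform average of $\chi(\sum_{i=1}^ks_i)^j$ is zero for $j<k$ and $k!$ for $j=k$. Hence, at $h=0$,
\begin{align}
\E_{Q_\beta}\chi-\E_{Q_\alpha}\chi=J^kf^{(k)}(0)+O(J^{k+1}).
\end{align}
Fix $J$ small enough that this is negative. By continuity it stays negative for small $h>0$, so $\phi_\alpha>\phi_\beta$. Lemma~\ref{lem:parity} now proves part (b), with fine label $(\bar A,\bC)$ and coarse label $\bC$.
\end{proof}

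For example, $k=10$ works for $(\alpha,\beta)=(1,3/2)$. A negative Taylor coefficient plays a similar role in the failure of fractional entrywise powers to preserve positive semidefinite matrices~\cite{FH1977}.

\textit{Coherent information in stabilizer codes.--}
Let $G$ be the qudit Pauli group modulo phase, $K_T=\mathsf S$ the stabilizer, and $K_C=\mathsf N$ its normalizer. Errors in distinct cosets of $\mathsf S$ send the encoded maximally entangled state to orthogonal states. The marginal on $Q$ is flat on each syndrome sector, and each sector has dimension $\dL$. Thus, as for qubits~\cite{VCL2026},
\begin{align}
I_c^{(\alpha)}=\log\dL-\Delta_\alpha
\label{eq:ci}
\end{align}
at every order. Conversely, subspaces $K_T\subseteq K_C\subseteq\F^M$ define a CSS code with $X$ stabilizers $K_T$ and $Z$ stabilizers $K_C^\perp$. It encodes $\dim(K_C/K_T)$ qubits, and under the bit-flip pattern $b$ its labels are $T$ and $C$. This proves Corollary~\ref{cor:ferro}.

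\textit{Noise models covered.--}
The ferromagnetic class contains independent Bernoulli events with probabilities at most $1/2$, clock noise $q(b)\propto e^{J\cos(2\pi b/d)}$ on $\mathbb Z_d$ with $J\geq0$, and the bunched errors of Ref.~\cite{YLJ2026}. It contains qudit depolarizing noise up to complete depolarization, since the indicator of $b=0$ is the average of all characters. It is closed under independent sums and under conditioning on a subgroup of positive probability. It therefore also covers independent detector error models, with fault probabilities at most $1/2$, that are postselected on some detectors being silent.

\section{Noninteger orders under independent faults}
\label{sec:real}

The noise in Step III is correlated. We now show that real-order monotonicity also fails under the hypotheses of Ref.~\cite{VCL2026}. Call a pair $\alpha<\beta$ \emph{reversible} if, for every sufficiently small $p>0$, some CSS code encoding one qubit has $I_c^{(\alpha)}>I_c^{(\beta)}$ when each qubit is flipped independently with probability $p$.

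\begin{theorem}[Failure at real orders]
\label{thm:real}
(a) Every $\alpha_0\in(1,2)$ has an open neighborhood in which all pairs $\alpha<\beta$ are reversible.

(b) Every pair $0<\alpha<\beta<1$ is reversible.
\end{theorem}

\begin{corollary}[Extensive violation]
\label{cor:extensive}
Let $1<\alpha<\beta<2$ be reversible. For every sufficiently small $p>0$ there is a sequence of CSS codes, under independent bit flips of probability $p$, for which $\Delta_\alpha\to0$ while $\Delta_\beta$ grows linearly in the number of qubits. The success probability of maximum-likelihood decoding tends to one under the syndrome law $Q_\alpha$ and to zero under $Q_\beta$.
\end{corollary}

It suffices to find one binary-linear model with independent faults of probabilities $0<p_a<1/2$, with $|K_C/K_T|=2$, and with $\Delta_\alpha<\Delta_\beta$. Indeed, fault $a$ can be replaced by the sum of $n_a$ faults of probability $p$, chosen so that $(1-2p)^{n_a}\to1-2p_a$ as $p\to0$. The strict inequality persists by continuity, and Eq.~\eqref{eq:ci} transfers it to a CSS code.

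We will use \emph{bursts}. A burst on $\F^j$ equals zero with probability $\epsilon\in(0,1)$ and is otherwise drawn uniformly from $\F^j$. It has the law of $\sum_{g\neq0}b_gg$ for independent bits $b_g$ of probability $p'$, where $(1-2p')^{2^{j-1}}=\epsilon$. This holds because every nontrivial Fourier coefficient of either law equals $\epsilon$.

We prove part (a) in three steps. A chain of faults produces two bits whose reliabilities are negatively correlated. Taking parities turns this into a model in which extra information raises the deficit. A burst then makes that information effective at order $\beta$ but not at order $\alpha$. Part (b) and the corollary are proved in Appendix~\ref{app:real}.

\begin{proof}[Step I: a chain with negative correlations]
Take independent bits $e_0,\ldots,e_k$ with odds $\Pr(1)/\Pr(0)=\tau$ and $b_1,\ldots,b_k$ with odds $r$, where $0<\tau,r<1$. Observe
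\begin{align}
C=(x_1,\ldots,x_k),\qquad x_j:=e_{j-1}+e_j+b_j,
\end{align}
and set $A:=e_0$ and $B:=e_k$. Let $m_A,m_B,m_{AB}$ be the conditional biases of $A,B,A+B$ given $C$. With $\E$ denoting expectation under $Q_{\alpha_0}$, define
\begin{align}
\phi_A&:=\E m_A^2,&\phi_B&:=\E m_B^2,\nonumber\\
\phi_{AB}&:=\E m_{AB}^2,&\psi&:=\E m_A^2m_B^2.
\end{align}
We show that the parameters can be chosen so that
\begin{align}
\max\{\phi_{AB},\psi\}<\phi_A\phi_B.
\label{eq:negative}
\end{align}

Put $\ell_j:=r^{1-2x_j}$. For signs $s,s'$, let
\begin{align}
F_{ss'}:=\sum_{e\in\{0,1\}^{k+1}}s^{e_0}(s')^{e_k}\,\tau^{|e|}\prod_{j=1}^k\ell_j^{|e_j-e_{j-1}|},
\end{align}
and write $F:=F_{++}$. Then $\Pr(C=x)\propto r^{|x|}F$, and
\begin{align}
m_A=\frac{F_{-+}}F,\quad m_B=\frac{F_{+-}}F,\quad m_{AB}=\frac{F_{--}}F.
\end{align}
Let $\langle\cdot\rangle$ denote the average under the product law proportional to $r^{\alpha_0|x|}$. Under it the $\ell_j$ are independent copies of a variable $\ell$ with
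\begin{align}
\lambda_1&:=\langle\ell\rangle=\frac{r+r^{\alpha_0-1}}{1+r^{\alpha_0}},\nonumber\\
\lambda_2&:=\langle\ell^2\rangle=\frac{r^2+r^{\alpha_0-2}}{1+r^{\alpha_0}}.
\end{align}
Keeping this law fixed, define for real $n$
\begin{align}
D_1(n)&:=\langle F^n\rangle\langle F^nm_{AB}^2\rangle-\langle F^nm_A^2\rangle\langle F^nm_B^2\rangle,\nonumber\\
D_2(n)&:=\langle F^n\rangle\langle F^nm_A^2m_B^2\rangle-\langle F^nm_A^2\rangle\langle F^nm_B^2\rangle.
\end{align}
Equation~\eqref{eq:negative} says that both are negative at $n=\alpha_0$. Since $F=1$ at $\tau=0$, both are analytic near $\tau=0$, and their Taylor coefficients in $\tau$ are polynomials in $n$. We can therefore compute these coefficients at integers $n\geq4$.

For such $n$, index matrices by subsets $I\subseteq\{1,\ldots,n\}$, which record the replicas having $e_j=1$. Set
\begin{align}
M(I,I')&:=\langle\ell^{|I\triangle I'|}\rangle,\qquad W:=\operatorname{diag}(\tau^{|I|}),\nonumber\\
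v_S(I)&:=(-1)^{|I\cap S|},\nonumber\\
Z(S,S')&:=v_S^{\mathsf T}W(MW)^kv_{S'}.
\end{align}
Expanding the replicas shows that $D_1$ and $D_2$ equal
\begin{align}
Z(\emptyset,\emptyset)Z(S,S')-Z(S,\emptyset)Z(\emptyset,S').
\label{eq:minor}
\end{align}
Here $S=\{1,2\}$, while $S'=\{1,2\}$ for $D_1$ and $S'=\{3,4\}$ for $D_2$.

Apply the Cauchy--Binet formula to this $2\times2$ determinant. The principal minor of $W$ on a pair $(\emptyset,\{i\})$ is $\tau$, and all its other $2\times2$ minors are $O(\tau^2)$. Only these pairs contribute at leading order. The minor of $(v_\emptyset,v_S)$ on such a pair is $-2$ if $i\in S$ and zero otherwise. The corresponding minors of $M$ form the $n\times n$ matrix
\begin{align}
\Gamma_{ii}=1-\lambda_1^2,\qquad\Gamma_{ii'}=\lambda_2-\lambda_1^2\quad(i\neq i').
\end{align}
Its eigenvalues on the constant vector and on the orthogonal complement are
\begin{align}
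\mu_\parallel=1+(n-1)\lambda_2-n\lambda_1^2,\qquad\mu_\perp=1-\lambda_2.
\end{align}
Hence the leading term of Eq.~\eqref{eq:minor} is $4\tau^{k+1}\mathbf1_S^{\mathsf T}\Gamma^k\mathbf1_{S'}$, and the determinant equals
\begin{align}
4\tau^{k+1}\Big[\frac4n\mu_\parallel^k+\Big(|S\cap S'|-\frac4n\Big)\mu_\perp^k\Big]+O(\tau^{k+2}).
\label{eq:leading}
\end{align}
The bracket is a polynomial in $n$, because $\mu_\parallel-\mu_\perp=n(\lambda_2-\lambda_1^2)$. So Eq.~\eqref{eq:leading} also gives $D_1$ and $D_2$ at $n=\alpha_0$.

Now set $n=\alpha_0\in(1,2)$. As $r\to0$, we have $\lambda_1\to0$ and $\lambda_2\to\infty$, so $|\mu_\parallel/\mu_\perp|\to\alpha_0-1<1$. Fix $r$ with $|\mu_\parallel|<|\mu_\perp|$. Since $|S\cap S'|\leq2<4/\alpha_0$, both brackets are negative for large even $k$. Taking $\tau$ small proves Eq.~\eqref{eq:negative}.
\end{proof}

\begin{proof}[Step II: information that raises the deficit]
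Take $N$ independent chains, with parities $\bar A,\bar B$ and joint observation $\bC$. The conditional biases of $\bar A$, $\bar B$, and $\bar A+\bar B$ are the products $u$, $v$, and $w$ of the single-chain biases. Every $e$ has positive posterior probability, so $u,v,w\to0$ uniformly in $\bC$ as $N\to\infty$. Write $g:=g_{\alpha_0}$ and
\begin{align}
\Phi(u,v,w):=\frac14\sum_{s,s'=\pm1}(1+su+s'v+ss'w)^{\alpha_0}.
\end{align}
With expectations under $Q_{\alpha_0}^{\otimes N}$, Eq.~\eqref{eq:escort} gives
\begin{multline}
\Delta_{\alpha_0}(\bar A|\bar B,\bC)-\Delta_{\alpha_0}(\bar A|\bC)\\
=\frac1{\alpha_0-1}\log\frac{\E g(u)\,\E g(v)}{\E\Phi}.
\end{multline}
A monomial $u^iv^jw^l$ occurs in the Taylor series of $\Phi$ only if $i,j,l$ have the same parity. Hence every monomial of $\Phi-g(u)-g(v)+1$ is divisible by $w^2$, $uvw$, or $u^2v^2$. Near the origin this function is therefore at most $c'(w^2+u^2v^2)$ for a constant $c'$. Also $g(u)-1\geq cu^2$ for a constant $c>0$. For large $N$ it follows that
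\begin{align}
&\E g(u)\,\E g(v)-\E\Phi\nonumber\\
&\quad=[\E g(u)-1][\E g(v)-1]\nonumber\\
&\qquad-\E[\Phi-g(u)-g(v)+1]\nonumber\\
&\quad\geq c^2(\phi_A\phi_B)^N-c'(\phi_{AB}^N+\psi^N)>0,
\end{align}
by Eq.~\eqref{eq:negative}. Fix such an $N$. By continuity in the order, there is an open interval $U\subset(1,2)$ containing $\alpha_0$ such that
\begin{align}
\Delta_\beta(\bar A|\bar B,\bC)>\Delta_\alpha(\bar A|\bC)\quad\text{for all }\alpha,\beta\in U.
\label{eq:ssa}
\end{align}
\end{proof}

\begin{proof}[Step III: an order-dependent observation]
Given $\alpha<\beta$ in $U$, choose $\gamma_0\in(\alpha,\beta)$. Let $\xi$ be an independent burst on $\F^j$ with $\epsilon=2^{-j(1-1/\gamma_0)}$. Append
\begin{align}
Y:=\xi+(\bar B,0,\ldots,0)
\end{align}
to both labels. For $X=\bC$ or $X=(\bar A,\bC)$, the law of $(X,Y)$ is the sum of two measures, coming from the uniform and zero branches of the burst. Their $\ell^\gamma$ norms are
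\begin{align}
(1-\epsilon)2^{-j(1-1/\gamma)}\|P_X\|_\gamma\quad\text{and}\quad\epsilon\|P_{X,\bar B}\|_\gamma,
\end{align}
where $P$ denotes the law of the indicated variables. As $j\to\infty$, the first dominates for $\gamma=\alpha$ and the second for $\gamma=\beta$. By the triangle inequality, the norm of the sum is asymptotic to the dominant norm. The prefactors cancel between the two choices of $X$, so
\begin{align}
\Delta_\alpha(\bar A|\bC,Y)&\to\Delta_\alpha(\bar A|\bC),\nonumber\\
\Delta_\beta(\bar A|\bC,Y)&\to\Delta_\beta(\bar A|\bar B,\bC).
\end{align}
All labels are linear in independent faults. Equation~\eqref{eq:ssa} therefore proves Theorem~\ref{thm:real}(a).
\end{proof}

\section{Homogeneous single-qubit noise}
\label{sec:converse}

We return to integer orders and ask which single-qubit Pauli laws $\nu$ support Eq.~\eqref{eq:integer}. Let $x,y,z$ be the expected commutation signs of the error with $X,Y,Z$. By Appendix~A of Ref.~\cite{VCL2026}, $\nu$ is an independent-event law exactly when
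\begin{align}
(x,y,z)=(t_2t_3,\,t_1t_3,\,t_1t_2),\qquad t_i\in[-1,1].
\label{eq:events}
\end{align}

\begin{theorem}[Necessity of independent events]
\label{thm:converse}
(a) Suppose $xyz\geq0$, as is the case whenever $\nu(I)\geq1/2$. Then Eq.~\eqref{eq:integer} holds for every stabilizer code, with $\nu$ acting independently on every qubit, if and only if $\nu$ is an independent-event law.

(b) The same equivalence holds for arbitrary $\nu$ if the codes may also contain one noiseless qubit.
\end{theorem}

For $\nu(I)\geq1/2$, the condition reads
\begin{align}
\nu(I)\nu(Y)\geq\nu(X)\nu(Z),
\end{align}
together with its cyclic permutations. For example, the channel that applies $X$ or $Z$ with probability $p$ each, and never $Y$, violates the hierarchy for some code at every $0<p\leq1/4$.

Sufficiency is the theorem of Ref.~\cite{VCL2026}. For necessity, we first show that outside the independent-event class the more likely outcome of one check is the less informative one. We then build codes separately for weak and strong noise.

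\begin{proof}[Step I: a reversed bias]
If $xyz\geq\max\{x^2y^2,y^2z^2,x^2z^2\}$, then Eq.~\eqref{eq:events} has a solution. For $xyz>0$, take $(t_1,t_2,t_3)=\sqrt{xyz}\,(1/x,1/y,1/z)$. For $xyz=0$, at most one coefficient is nonzero, say $x$, and $(0,1,x)$ is a solution.

Suppose now that $\nu$ is not an independent-event law. After a Clifford change of basis on every qubit, we may assume $xyz<x^2z^2$, so $xz\neq0$. Multiplying the error by a fixed Pauli changes the signs of two coefficients and leaves all entropies unchanged. We may thus assume
\begin{align}
x>0,\qquad0<z<1,\qquad y<xz,
\label{eq:normal}
\end{align}
where $z=1$ is excluded because it forces $y=x$. Since $4\nu(Y)=1-x+y-z\geq0$,
\begin{align}
y\leq0\quad\Longrightarrow\quad x+|y|+z\leq1.
\label{eq:eb}
\end{align}
If $y<0$, this makes all four Pauli probabilities smaller than $1/2$. That justifies the remark on $\nu(I)$ in part (a).

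Let the bits $A$ and $B$ record anticommutation of the error with $X$ and $Z$. The outcomes $(-1)^B=\pm1$ have probabilities $(1\pm z)/2$, and the conditional biases of $A$ are
\begin{align}
m_\pm=\frac{x\pm y}{1\pm z}.
\end{align}
Equation~\eqref{eq:normal} gives
\begin{align}
m_-^2-m_+^2=\frac{4(xz-y)(x-yz)}{(1-z^2)^2}>0.
\end{align}
The weight $Q_\gamma(+)$ increases strictly with $\gamma$. Hence $\phi_\gamma$, defined by Eq.~\eqref{eq:phi} with $C=B$, is strictly decreasing in $\gamma$ and at least $m_+^2$.

Consider the repetition code with stabilizers $Z_0Z_i$, $1\leq i\leq N$, and let qubit $0$ be noiseless. Its syndrome is $\bB=(B_1,\ldots,B_N)$, and its only random logical bit is $\bar A$. By Lemma~\ref{lem:parity}, $\Delta_1<\Delta_2$ for large $N$. This proves part (b). In the remaining steps we assume $xyz\geq0$, that is, $0\leq y<xz$.
\end{proof}

\begin{proof}[Step II: the case $x^2+y^2+z^2\geq1$]
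Equation~\eqref{eq:eb} and $xz>0$ force $y>0$. Thus $(x+y)^2>1-z^2$, or equivalently
\begin{align}
m_+^2>r:=\frac{1-z}{1+z}.
\end{align}
Use the repetition code on $N$ noisy qubits, with stabilizers $Z_iZ_{i+1}$. Its fine label is $(\bar A,\bB)$, and its syndrome $C$ is $\bB$ modulo the all-ones vector. So
\begin{align}
\Delta_n&=\Delta_n(\bar A|\bB)+\delta_n,\nonumber\\
\delta_n&:=H_n(\bB)-H_n(C)\geq0.
\end{align}
For an integer $n\geq2$, the binomial theorem gives
\begin{align}
e^{(n-1)\delta_n}=1+\frac12\sum_{j=1}^{n-1}\binom nj\Big(\frac{r^j+r^{n-j}}{1+r^n}\Big)^N.
\end{align}
The largest base is $w_n:=(r+r^{n-1})/(1+r^n)$, so $\delta_n\leq2^nw_n^N$. Since $w_n\to r$, we can fix $n$ with $w_n<m_+^2\leq\phi_n$. Lemma~\ref{lem:parity} then yields
\begin{align}
\Delta_{n+1}-\Delta_n\geq c_n\phi_n^N-c'_{n+1}\phi_{n+1}^N-2^nw_n^N,
\end{align}
which is positive for large $N$.
\end{proof}

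\begin{proof}[Step III: the case $x^2+y^2+z^2<1$]
The product of two independent errors has coefficients $(x^2,y^2,z^2)$, which again satisfy Eq.~\eqref{eq:normal}. Let $\tilde\phi_\gamma$ be the quantity of Step~I for this product. Then
\begin{align}
\tilde\phi_1>\tilde\phi_2=\frac{x^4+y^4}{1+z^4}.
\end{align}
Fix $N$ with $\tilde\phi_1^N/2>\tilde\phi_2^N$. On $L\geq2N+2$ qubits, let $\mathsf S_0$ be generated by $Z_{2i-1}Z_{2i}$ for $1\leq i\leq N$. Let $\bar X:=X_1\cdots X_{2N}$, and let $V$ be the isotropic space spanned by $\mathsf S_0$ and $\bar X$.

Consider all $[[L,1]]$ codes with $\mathsf S_0\subseteq\mathsf S$ and $\bar X\in\mathsf N\setminus\mathsf S$. Such codes exist: extend $V$ to a maximal isotropic space, and take a hyperplane in it that contains $\mathsf S_0$ but not $\bar X$. For each of these codes, the fine label consists of the syndrome, the commutation bit with $\bar X$, and one further bit. Discarding the checks outside $\mathsf S_0$ can only increase the Shannon conditional entropy. Lemma~\ref{lem:parity} thus gives
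\begin{align}
2\log2-\Delta_1\geq\tilde\phi_1^N/2.
\label{eq:shannon}
\end{align}

For a set $U$ of Paulis, let $\rho(U)$ be the sum over $u\in U$ of the squared expected commutation sign of the error with $u$. Then $\rho(\mathsf S_0)=(1+z^4)^N\geq1$ and $\rho(V)=\rho(\mathsf S_0)(1+\tilde\phi_2^N)$. Parseval's identity and $\rho(\mathsf S)\geq\rho(\mathsf S_0)$ give
\begin{align}
2\log2-\Delta_2=\log\frac{\rho(\mathsf N)}{\rho(\mathsf S)}\leq\tilde\phi_2^N+\rho(\mathsf N\setminus V).
\label{eq:collision}
\end{align}

Choose the code uniformly from the family. By Witt's theorem, an isometry between subspaces of a nondegenerate symplectic space extends to the whole space~\cite{Taylor1992}. For $u\notin V$, the symplectic maps fixing $V$ pointwise therefore act transitively on $(u+V^\perp)\setminus V$. This set has at least $2^{2L-N-1}-2^{N+1}\geq2^{2L-N-2}$ elements. The same maps preserve the family of codes, and $|\mathsf N|=2^{L+1}$. Hence $\Pr(u\in\mathsf N)\leq2^{N+3-L}$, and
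\begin{align}
\E\rho(\mathsf N\setminus V)\leq2^{N+3}\Big(\frac{1+x^2+y^2+z^2}{2}\Big)^L.
\end{align}
This tends to zero as $L\to\infty$. By Eqs.~\eqref{eq:shannon} and~\eqref{eq:collision}, some code has $\Delta_1<\Delta_2$, which completes the proof of Theorem~\ref{thm:converse}.
\end{proof}

\section{Conclusion and Outlook}

The hierarchy at integer orders $n\geq2$ holds for qudit stabilizer codes under all ferromagnetic Pauli noise, and the infinite order bounds every real order. In that class, no inequality $I_c^{(\alpha)}\leq I_c^{(\beta)}$ between finite orders $\alpha<\beta$ holds universally if either order is not an integer. Real-order monotonicity also fails for independent bit flips, where a larger resampling exponent can destroy decodability. For homogeneous single-qubit Pauli noise with error probability at most $1/2$, the independent-event hypothesis of Ref.~\cite{VCL2026} is necessary as well as sufficient.

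Three cases are not settled here. The first is $\Delta_1\geq\Delta_n$ for general ferromagnetic noise, including depolarizing noise in odd dimension. The related replica limit is also left open in Ref.~\cite{YLJ2026}. The second concerns independent bits at the noninteger pairs outside Theorem~\ref{thm:real}, in particular at finite orders above two. There the sign argument in Eq.~\eqref{eq:leading} no longer applies. The third is homogeneous noise with $xyz<0$ and no noiseless qubit.

Our counterexamples use large codes designed for the purpose. They do not rule out real-order monotonicity for particular families such as the toric code, but a proof for such a family must use more than linearity and independence of the faults.

\appendix

\section{Proof of the coset inequality}
\label{app:coset}

We use the sum-and-difference substitution of Refs.~\cite{Ginibre1970,RS2017}. Let $D=|G|$ and pull everything back along a surjection $\mathbb Z_{2D}^r\to G$. This does not change coset probabilities. Each character in Eq.~\eqref{eq:gibbs} becomes $\chi(x)=e^{2\pi i k_\chi\cdot x/D}$ with $k_\chi\in\mathbb Z^r$. The function $c_\chi(x):=\cos(\pi k_\chi\cdot x/D)$ is well defined on $\mathbb Z_{2D}^r$, and
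\begin{align}
q(x)q(y)\propto\exp\Big[2\sum_\chi J_\chi c_\chi(x+y)c_\chi(x-y)\Big].
\end{align}
Expanding the exponential shows that the right side is a positive semidefinite kernel evaluated at $(x+y,x-y)$. So there are real vectors $\Theta(\cdot)$ with
\begin{align}
q(x)q(y)=\langle\Theta(x+y),\Theta(x-y)\rangle.
\label{eq:gram}
\end{align}

The homomorphism $(k,k')\mapsto(k+k',k-k')$ maps $K^2$ onto the pairs in $K^2$ that are congruent modulo $2K$. Let $\kappa$ be the size of its kernel, and define
\begin{align}
\Theta_K(x):=\sqrt\kappa\bigoplus_{c\in K/2K}\ \sum_{u\in c}\Theta(x+u).
\end{align}
Summing Eq.~\eqref{eq:gram} over two cosets of $K$ gives
\begin{align}
q(x+K)q(y+K)=\langle\Theta_K(x+y),\Theta_K(x-y)\rangle.
\end{align}
Now sum over $y\in K'$. The Cauchy--Schwarz inequality and $-K'=K'$ give
\begin{align}
|K|\,q(x+K)q(K')&\leq\sum_{y\in K'}\|\Theta_K(x+y)\|^2\nonumber\\
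&=\sum_{y\in K'}q(x+y+K)q(K)\nonumber\\
&=|K|\,q(x+K')q(K),
\end{align}
which is Eq.~\eqref{eq:coset}.

For Eq.~\eqref{eq:subgroups}, take $K=H\cap H'$ and $K'=H'$, and sum the last inequality over representatives $x$ of $H/K$. The cosets $x+H'$ are disjoint, so $q(H)q(H')\leq q(K)$.

\section{Further violations for independent faults}
\label{app:real}

\subsection{Orders below one}

We prove Theorem~\ref{thm:real}(b). Fix $\gamma_0\in(\alpha,\beta)$. Let $T\in\F^j\times\F^j\times\F$ be the sum of two independent bursts, and let $C$ consist of its first two components. The first burst randomizes the first two components with probability $\eta_1=2^{-j(1-\gamma_0)/\gamma_0}$. The second randomizes the last two components with probability $\eta_2=1/j$.

Split the law of $C$ into four measures, according to whether neither burst, only the first, only the second, or both take their uniform branch. Up to factors tending to one as $j\to\infty$, the sums of their $\gamma$th powers are
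\begin{gather}
1,\qquad\eta_1^\gamma2^{2j(1-\gamma)},\nonumber\\
\eta_2^\gamma2^{j(1-\gamma)},\qquad(\eta_1\eta_2)^\gamma2^{2j(1-\gamma)}.
\end{gather}
For $T$, the last two terms acquire an extra factor $2^{1-\gamma}$. When $0<\gamma<1$, the sum of $\gamma$th powers of the full law lies between the largest of the four terms and their sum.

The first term is negligible compared with the third, and the fourth is negligible compared with the second. The ratio of the second to the third is $j^\gamma2^{j(1-\gamma/\gamma_0)}$. Thus the second term dominates at $\gamma=\alpha$ and the third at $\gamma=\beta$. It follows that $\Delta_\alpha\to0$ and $\Delta_\beta\to\log2$. The reduction at the start of Sec.~\ref{sec:real} completes the proof.

\subsection{Extensive violation}

We prove Corollary~\ref{cor:extensive} with a hashing estimate of the type used by Hayashi~\cite{Hayashi2011}. Start from a model with fault probability $p$ and choose a number $R$ with $\Delta_\alpha<R<\Delta_\beta$. Take $N$ copies, with labels $\bT$ and $\bC$. Let $h$ be a uniformly random linear map from the fine-label space to $\F^j$, where $j=\lceil NR/\log2\rceil$. Use $C':=(\bC,h(\bT))$ as the new coarse label, and call the new deficits $\Delta'_\gamma$.

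For a fixed fine label $t$, with coarse labels $c(t)$ and $c'(t)$,
\begin{align}
\E_h\Pr[C'=c'(t)]\leq\Pr(t)+2^{-j}\Pr[\bC=c(t)].
\end{align}
Write $\mathcal M(X):=\sum_x\Pr(X=x)^\alpha$. Then $\mathcal M(C')=\sum_t\Pr(t)\Pr[C'=c'(t)]^{\alpha-1}$. The function $u^{\alpha-1}$ is increasing, concave, and subadditive, so
\begin{align}
\E_h\mathcal M(C')\leq\mathcal M(\bT)+2^{-j(\alpha-1)}\mathcal M(\bC).
\end{align}
Hence some $h$ satisfies
\begin{align}
e^{(\alpha-1)\Delta'_\alpha}\leq1+e^{-(\alpha-1)N(R-\Delta_\alpha)}.
\end{align}
For every $h$, appending $j$ bits raises $H_\beta$ by at most $j\log2$, so
\begin{align}
\Delta'_\beta\geq N(\Delta_\beta-R)-\log2.
\end{align}
The associated CSS code has a number of qubits proportional to $N$. This proves the claims about the deficits.

Finally, let $r(c')$ be the largest posterior probability of a fine label given $c'$. This is the success probability of maximum-likelihood decoding for that syndrome. For $\gamma>1$, Eq.~\eqref{eq:escort} implies
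\begin{align}
\E_{Q_\gamma}r^\gamma\leq e^{-(\gamma-1)\Delta'_\gamma}\leq\E_{Q_\gamma}r^{\gamma-1}.
\end{align}
By Jensen's inequality, $\E_{Q_\alpha}r\to1$ and $\E_{Q_\beta}r\to0$.

\end{document}
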